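\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\N{\mathbb N}
\newcommand\Z{\mathbb Z}
\newcommand\B{\mathbb B}
\newcommand\Sp{\mathbb S}
\newcommand\barR{\overline{\mathbb R}}
\newcommand\dd{\mathrm d}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\ip[2]{\langle#1,#2\rangle}
\newcommand\psub{\partial^{\textup p}}
\newcommand\pnor{N^{\textup p}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dens}{dens}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
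\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On directional proximal subgradients and second subderivatives at almost every point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A proximal subgradient can be verified one direction at a time, but at a given point no direction may be left out. This paper determines which directions are needed at almost every point. For an arbitrary function on $\R^n$ and almost every point where it is finite, the directions with a nonempty directional proximal subdifferential either lie in an open hemisphere or fill the whole sphere. In particular, two opposite directions suffice to recover the proximal subdifferential. Accordingly, the second subderivative is a quadratic form or equals $-\infty$ on a closed hemisphere. There is no further restriction: each measurable family of lower semicontinuous functions on the sphere which obeys this alternative is, almost everywhere, the second subderivative of one continuously differentiable function.
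\end{abstract}

\noindent\textbf{MSC (2020):} 49J52, 49J53, 26B05, 90C46

\section{Introduction}

Directional tools of variational analysis describe a function or a set only inside a thin cone with vertex at the reference point. Those which carry second-order information are the directional proximal normal cone from \cite{BGYZZ23} and the directional proximal subdifferential from \cite{BM23}. They supply the multipliers in second-order sufficient conditions, see also \cite{BGYZZ26}. Recently, Baake and Mehlitz \cite{BaM26} used them to formulate a Fermat rule for the directional local minimizers of \cite{OYZ25}. They also showed that the origin is a proximal subgradient if and only if it is a directional proximal subgradient in \emph{every} critical unit direction, see \cite[Proposition~4.12]{BaM26}. At an individual point, this test can fail because of a single direction. We ask how many directions have to be inspected if a null set of points may be ignored.

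The corresponding first-order question has a classical answer. By theorems of Denjoy--Young--Saks type, see \cite[Chapter~IX]{Saks} and Lemma~\ref{lem:first}, a linear lower bound in \emph{one} cone produces a regular subgradient almost everywhere. At second order, the closest results known to us start from a quadratic lower bound in \emph{all} directions. Alexandrov's theorem then applies to a convex envelope. Building on \cite{KW97}, Azagra, Ferrera, Garc\'ia-Bravo, and G\'omez-Gil \cite{AFGG18} proved in this way that a function has the Lusin property of class $C^2$ on the set where its proximal subdifferential is nonempty. Menne and Santilli \cite{MS19} established second-order rectifiability of the points at which a closed set is touched by balls. Hirsch \cite{Hir25} obtained second-order differentiability almost everywhere from convexity in a restricted set of directions, assumed throughout an open set. A directional proximal subgradient provides neither a touching paraboloid nor information at neighboring points, so these results do not apply to it.

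The answer at second order turns out to be governed by hemispheres. Theorem~\ref{thm:main} shows that, at almost every point, directional proximal subgradients in any set of directions not contained in an open hemisphere force the existence of an ordinary proximal subgradient. Thus, two opposite directions are enough in each dimension. These directions and the openings of the associated cones may depend on the point in any way, and nothing is assumed about the function. This weakens the hypothesis of the $C^2$ Lusin theorem from \cite{AFGG18} and has a counterpart for closed sets, see Corollary~\ref{cor:sets}. Theorem~\ref{thm:converse} is a full converse: inside an open hemisphere, the second subderivative can be prescribed arbitrarily at almost every point. In particular, the $C^2$ Lusin property may fail if a whole open hemisphere of directions is available. To the best of our knowledge, these two theorems give the first description of all second subderivatives that can occur almost everywhere.

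Section~\ref{sec:prelim} fixes the notation and collects the classical ingredients. The hemisphere theorem and its consequences are proved in Section~\ref{sec:main}, and its converse in Section~\ref{sec:converse}. Section~\ref{sec:concl} contains a summary and an open question.

\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Fundamental notation}

We write $\Sp$ for the Euclidean unit sphere of $\R^n$, $\B_r(x)$ for the closed ball with center $x$ and radius $r$, and $\B_r:=\B_r(0)$. A ball is called rational if its center and radius are rational. For $w\ne0$, we put $\hat w:=w/\norm w$. Lebesgue measure is denoted by $|\cdot|$, and ``almost every'' refers to it unless the Hausdorff measure $\mathcal H^{n-1}$ is mentioned. Lower semicontinuity is abbreviated by lsc.

We call $x$ a nonporosity point of $E\subset\R^n$ if $\dist(y,E)/\norm{y-x}\to0$ as $y\to x$. Each density point of the closure $\overline E$ has this property. Hence, so does almost every point of $\overline E$, whether $E$ is measurable or not.

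\begin{definition}
A set $U\subset\Sp$ is one-sided if it is contained in an open hemisphere, i.e., if there is $e\ne0$ such that $\ip eu>0$ for all $u\in U$.
\end{definition}

The empty set is one-sided, while a set whose convex hull contains the origin is not.

\subsection{Tools from variational analysis}

Let $\varphi\colon\R^n\to\barR$ be finite at $x$. As in \cite{RW98}, its first and second subderivatives are
\begin{align*}
\dd\varphi(x)(u)&:=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(x+tu')-\varphi(x)}t,\\
\dd^2\varphi(x;x^*)(u)&:=\liminf_{t\downarrow0,\,u'\to u}\frac{\varphi(x+tu')-\varphi(x)-t\ip{x^*}{u'}}{\frac12t^2},
\end{align*}
and both are lsc in $u$. The proximal subdifferential $\psub\varphi(x)$ consists of all $x^*$ such that
\begin{equation}\label{eq:prox}
\varphi(x+w)\ge\varphi(x)+\ip{x^*}w-\gamma\norm w^2
\end{equation}
holds for some $\gamma>0$ and all small $w$. Given $u\in\Sp$, the directional proximal subdifferential $\psub\varphi(x;u)$ consists of all $x^*$ with $\ip{x^*}u=\dd\varphi(x)(u)$ such that \eqref{eq:prox} holds for some $\gamma>0$ and all small $w\neq0$ with $\hat w$ close to $u$. The latter requirement is equivalent to $\dd^2\varphi(x;x^*)(u)>-\infty$, see \cite[Definition~3.7, Lemma~3.8]{BM23}. If $\varphi(x+w)\ge\varphi(x)$ for all small $w\ne0$ with $\hat w$ close to $u$, then $x$ is a local minimizer of $\varphi$ in direction $u$.

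For the indicator function of a closed set $\Omega$, the two subdifferentials are the proximal normal cone $\pnor_\Omega(x)$ and its directional version $\pnor_\Omega(x;u)$. The latter is empty unless $u$ belongs to the tangent cone $T_\Omega(x)$.

Our main object is the set of directions
\[
U_\varphi(x):=\{u\in\Sp\mid\psub\varphi(x;u)\ne\emptyset\}.
\]
Let $D_\varphi$ be the set of points $x$ at which $\varphi$ is finite and $\dd\varphi(x)$ is linear. For $x\in D_\varphi$, we denote the vector representing $\dd\varphi(x)$ by $\nabla\varphi(x)$, even if $\varphi$ is not differentiable, and set
\[
q_\varphi(x,u):=\dd^2\varphi(x;\nabla\varphi(x))(u),\qquad u\in\Sp.
\]

\begin{lemma}\label{lem:basic}
Let $x\in D_\varphi$.
\begin{enumerate}
\item The set $U_\varphi(x)$ equals $\{u\in\Sp\mid q_\varphi(x,u)>-\infty\}$ and is open in $\Sp$. For each $u\in U_\varphi(x)$, we have $\psub\varphi(x;u)=\{\nabla\varphi(x)\}$.
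\item For each compact $U\subset U_\varphi(x)$, there is $\gamma>0$ such that \eqref{eq:prox} holds with $x^*=\nabla\varphi(x)$ for all small $w\ne0$ with $\hat w\in U$.
\item We have $\psub\varphi(x)=\{\nabla\varphi(x)\}$ if $U_\varphi(x)=\Sp$, and $\psub\varphi(x)=\emptyset$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
If $x^*\in\psub\varphi(x;u)$, the linear function $\ip{\nabla\varphi(x)-x^*}\cdot$ is nonnegative near $u$ and vanishes at $u$, so $x^*=\nabla\varphi(x)$. This gives (a), as $q_\varphi(x,\cdot)$ is lsc. A finite covering of $U$ yields (b). Assertion (c) follows from (a), (b), and $\psub\varphi(x)\subset\{\nabla\varphi(x)\}$.
\end{proof}

\subsection{Tools from real analysis}

Besides textbook measure theory, we use the following results.
\begin{enumerate}[label=(R\arabic*)]
\item A function $\R^n\to\R$ which is nondecreasing in each variable is Fr\'echet differentiable almost everywhere, see \cite{CC87}.
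\item A convex function $\R^n\to\R$ has a second-order Taylor expansion at almost every point. This is Alexandrov's theorem, see \cite[Theorem~13.51]{RW98}.
\item For each measurable field $A$ of symmetric matrices on $\R^n$, there is a $C^1$ function which is twice differentiable with Hessian $A(x)$ at almost every $x$, and whose gradient is locally H\"older continuous with every exponent in $(0,1)$. This is a special case of \cite[Theorem~1.1]{HM13}.
\end{enumerate}
The next lemma is essentially known, see \cite[Chapter~IX]{Saks} for (a) and \cite{AFGG18,KW97} for (b). We prove it in the form needed here.

\begin{lemma}\label{lem:first}
Let $\varphi\colon\R^n\to\barR$ be arbitrary. For almost every $x$ with $|\varphi(x)|<\infty$, the following statements are true.
\begin{enumerate}
\item If $\dd\varphi(x)(u)>-\infty$ for some $u\in\Sp$, then $x\in D_\varphi$.
\item If $\psub\varphi(x)\ne\emptyset$, then $x\in D_\varphi$, and $q_\varphi(x,\cdot)$ is a quadratic form.
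\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\dd\varphi(x)(u)>-\infty$. Then there are a convex cone $P$ generated by a basis of rational vectors close to $u$, a rational vector $p$, a rational ball $B$, and $M\in\N$ such that $\tilde\varphi:=\varphi+\ip p\cdot$ satisfies
\[
x\in\intr B,\qquad|\tilde\varphi(x)|<M,\qquad\tilde\varphi\ge\tilde\varphi(x)\ \text{ on }(x+P)\cap B.
\]
Fix one of the countably many choices of $(P,p,B,M)$, and let $E$ be the set of all $x$ with these three properties. The function
\[
g(y):=\sup\bigl(\{-M\}\cup\{\tilde\varphi(x)\mid x\in E,\ y\in x+P\}\bigr)
\]
is bounded and nondecreasing along the generators of $P$. Moreover, $g=\tilde\varphi$ on $E$ and $g\le\max\{\tilde\varphi,-M\}$ on $B$. By (R1), almost every $x\in E$ is a nonporosity point of $E$ at which $g$ is differentiable. Near such a point, $g>-M$ and, thus, $g\le\tilde\varphi$. This yields $\dd\tilde\varphi(x)\ge\ip{\nabla g(x)}\cdot$. Equality holds because $x$ can be approached within $E$ from every direction.

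(b) It suffices to fix $\gamma,M\in\N$ and a rational ball $B$, and to consider the set $E$ of all $x\in\intr B$ such that $\tilde\varphi:=\varphi+\gamma\norm\cdot^2$ has an $M$-Lipschitz affine minorant on $B$ which is exact at $x$. If $E\neq\emptyset$, the supremum $g$ of these minorants is finite and convex, with $g\le\tilde\varphi$ on $B$ and $g=\tilde\varphi$ on $E$. At each nonporosity point $x\in E$ where $g$ has a second-order expansion, $\tilde\varphi$ and $g$ have the same first subderivative and the same second subderivative for $\nabla g(x)$. Now (R2) applies.
\end{proof}

\section{The hemisphere theorem}\label{sec:main}

After a countable decomposition, the problem concerns a subgradient inequality which holds on a fixed cone and only at the points of some set $E$. We study this situation at one scale in Section~\ref{sec:one} and combine the scales in Section~\ref{sec:all}. The main result follows in Section~\ref{sec:result}.

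\subsection{Estimates at a single scale}\label{sec:one}

In this subsection and the next one, we fix $\sigma\in(0,1)$ and vectors $a_1,\dots,a_m\in\B_1$ which span $\R^n$ and satisfy $\sum_ia_i=0$. They determine the generally nonconvex cone
\[
K:=\{sw\mid s\ge0,\ w\in\B_\sigma(a_1)\cup\dots\cup\B_\sigma(a_m)\}.
\]
We consider a function $\varphi\colon\R^n\to\barR$, a nonempty set $E$ on which $\varphi$ is finite, and a bounded mapping $v\colon E\to\R^n$ such that
\begin{equation}\label{eq:standing}
\forall x\in E,\ \forall y\in x+K\colon\quad\varphi(y)\ge\ell_x(y):=\varphi(x)+\ip{v(x)}{y-x}.
\end{equation}
The oscillation of $v$ is measured by
\[
\omega(y,r):=\sup\{\norm{v(x)-v(x')}\mid x,x'\in E\cap\intr\B_r(y)\},
\]
where $\sup\emptyset:=0$. As open balls are used, $\omega$ is lsc, and no measurability of $E$ or $v$ will be needed. We choose $\beta\in(0,1]$ with $\B_\beta\subset\conv\{a_1,\dots,a_m\}$ and put
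\[
L:=2(m+1/\beta),\qquad R:=4L+3,\qquad c:=\sigma^2\beta/6,\qquad\kappa:=4/(\beta c).
\]

Where $E$ is sufficiently dense, every point can be reached by $m$ steps in $K$.

\begin{lemma}\label{lem:chain}
Let $x\in E$, $r>0$, $y\in\B_r(x)$, $p\in\R^n$, and $\alpha\ge0$. Assume that $\dist(\cdot,E)<\sigma r/2$ on $\B_{Lr}(x)$ and $\norm{v-p}\le\alpha$ on $E\cap\B_{Lr}(x)$. Then
\[
\varphi(y)\ge\varphi(x)+\ip p{y-x}-Lr\alpha.
\]
\end{lemma}
\begin{proof}
Write $\beta(y-x)/r$ as a convex combination of the $a_i$. Using $\sum_ia_i=0$, we obtain $y-x=\sum_is_ia_i$ with $s_i\ge r$ and $\sum_is_i=Lr/2$. Put $x_0:=x$ and $x_m:=y$. For $0<j<m$, pick $x_j\in E$ within distance $\sigma r/2$ of $x+\sum_{i\le j}s_ia_i$. Then $x_j-x_{j-1}\in s_j\B_\sigma(a_j)\subset K$ for $j=1,\dots,m$, and the total length of these steps is at most $Lr$. Hence, \eqref{eq:standing} gives
\[
\varphi(x_j)\ge\varphi(x_{j-1})+\ip p{x_j-x_{j-1}}-\alpha\norm{x_j-x_{j-1}},
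\]
and summation proves the claim.
\end{proof}

The next lemma bounds the oscillation of $v$ by a single second difference, up to a small multiple of the oscillation on a larger ball. It is essential that the second difference appears without absolute values.

\begin{lemma}\label{lem:scale}
For each $\theta>0$, there is $\delta\in(0,c/8]$, independent of $\varphi$, $E$, and $v$, with the following property. Let $y\in\R^n$, $r>0$, and $\psi\colon\B_r(y)\to\R$ satisfy
\begin{equation}\label{eq:admissible}
\begin{aligned}
&\forall z\in\B_{Rr}(y)\colon&&\dist(z,E)<\delta r,\\
&\forall z\in\B_r(y)\colon&&\psi(z)\in\conv\{\ell_x(z)\mid x\in E,\ \norm{x-z}<\delta r\}.
\end{aligned}
\end{equation}
Then there is $x_0\in E$ such that
\begin{equation}\label{eq:affine}
|\psi-\ell_{x_0}|\le2Lr\,\omega(y,Rr)\quad\text{on }\B_r(y),
\end{equation}
and we have
\begin{equation}\label{eq:coercive}
\omega(y,cr)\le\frac\kappa r\sum_{i=1}^m\bigl(\psi(y+ra_i)-\psi(y)\bigr)+\theta\,\omega(y,Rr).
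\end{equation}
\end{lemma}
\begin{proof}
Passing to $z\mapsto\varphi(y+rz)/r$, we may assume $y=0$ and $r=1$. Pick $x_0\in E$ with $\norm{x_0}<\delta$. Subtract $\ell_{x_0}$ from $\varphi$ and $\psi$, and subtract $v(x_0)$ from $v$. Due to $\sum_ia_i=0$, this does not affect \eqref{eq:coercive}. Now $\varphi(x_0)=0$, $v(x_0)=0$, and $\norm v\le\alpha:=\omega(0,R)$ on $E\cap\intr\B_R$.

For $x,x'\in E\cap\B_2$, Lemma~\ref{lem:chain} with $p=0$ and radius $\max\{\norm{x-x'},2\delta/\sigma\}\le4$ gives $|\varphi(x)-\varphi(x')|\le L\alpha(\norm{x-x'}+2\delta/\sigma)$. For $z,z'\in\B_1$ and $x\in E$ with $\norm{x-z}<\delta$, we infer from \eqref{eq:admissible} that
\begin{equation}\label{eq:coarse}
|\psi(z)-\varphi(x)|\le5L\alpha\delta/\sigma,\qquad|\psi(z)-\psi(z')|\le L\alpha\bigl(\norm{z-z'}+14\delta/\sigma\bigr).
\end{equation}
In particular, $|\psi(0)|\le5L\alpha\delta/\sigma$. Since $c/8<\sigma/19$, \eqref{eq:affine} follows for every $\delta\le c/8$.

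Suppose that no choice of $\delta$ guarantees \eqref{eq:coercive}. Then there are normalized counterexamples $(\varphi_k,E_k,v_k,\psi_k)$ belonging to parameters $\delta_k\downarrow0$, with oscillations $\omega_k$. If $\omega_k(0,R)$ were zero, both sides of \eqref{eq:coercive} would vanish. Hence, after multiplication by positive constants, $\omega_k(0,R)=1$. By \eqref{eq:coarse} and the diagonal argument from the Arzel\`a--Ascoli theorem, a subsequence of $\psi_k$ converges uniformly on $\B_1$ to a Lipschitz function $h$ with $h(0)=0$.

Whenever $x_k\in E_k$, $x_k\to z\in\intr\B_1$, and $v_k(x_k)\to p$ along a subsequence, we have
\begin{equation}\label{eq:limit}
h(z+w)\ge h(z)+\ip pw\quad\text{for all $w\in K$ with $z+w\in\B_1$.}
\end{equation}
Indeed, for $w\in\intr K$ with $z+w\in\intr\B_1$, we approximate $z+w$ by points of $E_k$ and use \eqref{eq:standing} and \eqref{eq:coarse}. The general case follows by continuity. The normalization allows for $z=p=0$, so $h\ge0$ on $K\cap\B_1$.

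Each $z\in\intr\B_1$ admits some $p$ as in \eqref{eq:limit}. If $h$ is differentiable at $z$, the numbers $\ip{\nabla h(z)-p}{a_i}$ are nonnegative and add up to zero, which forces $p=\nabla h(z)$. Thus, \eqref{eq:limit} holds with $p=\nabla h(z)$ for almost every $z$. This inequality passes to the mollifications of $h$ on smaller balls, whose second derivatives along vectors from $K$ are therefore nonnegative. Consequently, $h$ is convex on each segment in $\B_1$ which is parallel to a nonzero vector from $K$.

Put $M:=\sum_ih(a_i)$, so that $0\le h(a_i)\le M$ for all $i$. We claim that
\begin{equation}\label{eq:hbound}
|h|\le M\quad\text{on }\B_{2c}.
\end{equation}
First, we show by induction on $j$ that $h(\sum_{i\le j}s_ia_i)\le M$ whenever $s_i\ge0$ and $\sum_{i\le j}s_i\le\sigma$. The case $j=0$ is clear. For $j\ge1$, the point in question equals $s_ja_j+(1-s_j)z'$, where $z':=\sum_{i<j}s_ia_i/(1-s_j)$. The coefficients of $z'$ add up to at most $\sigma$. Hence, $h(z')\le M$ and $a_j-z'\in K$, and convexity on the segment from $z'$ to $a_j$ completes the induction. In particular, $h\le M$ on $\B_{\sigma\beta}$. Second, let $s:=\sigma\beta/3$ and $\norm z\le2c=\sigma s$. Then $sa_1-z\in K$ and $2sa_1-z\in\B_{\sigma\beta}$, so that
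\[
h(z)\ge2h(sa_1)-h(2sa_1-z)\ge-M.
\]
This proves \eqref{eq:hbound}.

Finally, let $(z,p)$ be a cluster point of $(x_k,v_k(x_k))$, where $x_k\in E_k\cap\B_c$. From \eqref{eq:limit} and \eqref{eq:hbound}, we get $c\ip p{a_i}\le2M$ for all $i$ and, thus, $\norm p\le2M/(\beta c)$. It follows that $\limsup_k\omega_k(0,c)\le\kappa M$. However, the failure of \eqref{eq:coercive} gives $\liminf_k\omega_k(0,c)\ge\kappa M+\theta$, a contradiction.
\end{proof}

\subsection{Integration over a variable scale}\label{sec:all}

We now integrate \eqref{eq:coercive} with a radius $r=t(y)$ that varies slowly with $y$. The second difference then becomes a divergence, up to an error which can be absorbed. The use of such a scale function is modeled on the sawtooth regions in the boundary theory of harmonic functions, see \cite[Chapters~VII and~VIII]{Stein}.

\begin{proposition}\label{prop:core}
Under \eqref{eq:standing}, almost every $x\in E$ satisfies
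\[
\limsup_{r\downarrow0}\frac{\omega(x,r)}r<\infty\qquad\text{and}\qquad v(x)\in\psub\varphi(x).
\]
\end{proposition}
\begin{proof}
At a nonporosity point $x\in E$, the first property implies the second one. To see this, apply Lemma~\ref{lem:chain} with $r:=\norm{y-x}$, $p:=v(x)$, and $\alpha:=\omega(x,2Lr)$ for $y$ near $x$. To prove the first property, put
\[
N:=\Bigl\lceil\frac{16R}c\Bigr\rceil,\qquad C:=2N\Bigl(\frac{16(R+1)}c\Bigr)^n,\qquad\tau:=\min\Bigl\{\frac1{3(R+1)},\frac1{32\kappa mLC}\Bigr\},
\]
and take $\delta$ from Lemma~\ref{lem:scale} for $\theta:=1/(4C)$.

Suppose that the Borel set of all $x\in\overline E$ with $\limsup_{r\downarrow0}\omega(x,r)/r=\infty$ has positive measure. Up to a null set, it is covered by the closed sets
\[
\{x\mid\dist(z,E)\le\tfrac13\delta\tau\norm{z-x}\text{ whenever }\norm{z-x}<1/j\},\qquad j\in\N.
\]
After a translation and a dilation, it therefore has a compact subset $A\subset\B_1$ such that $|A|>0$ and
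\begin{equation}\label{eq:dense}
\forall z\in\B_4\colon\quad\dist(z,E)\le\tfrac13\delta\tau\dist(z,A).
\end{equation}

\emph{Step 1: The scale function.} Fix $\lambda>0$. By compactness and Vitali's covering lemma, there are finitely many $x_j\in A$ and $r_j\in(0,\tau]$ with $\omega(x_j,r_j)>\lambda r_j$ such that the balls $\B_{r_j/\tau}(x_j)$ are pairwise disjoint and the balls $\B_{3r_j/\tau}(x_j)$ cover $A$. Define
\[
t(y):=\max\Bigl\{\min_jr_j,\ \tau\dist(y,A),\ \max_j\bigl(r_j-\tau\norm{y-x_j}\bigr)\Bigr\}.
\]
This function is $\tau$-Lipschitz and bounded away from zero. It satisfies $t(x_j)=r_j$, $t\le3\tau$ on $\B_2$, and $t\ge\tau$ outside $\B_2$. For $y\in\B_2$, the ball $B(y):=\B_{(R+1)t(y)}(y)$ lies in $\B_3$, and \eqref{eq:dense} and the choice of $\tau$ give
\begin{equation}\label{eq:slow}
\forall z\in B(y)\colon\quad\tfrac12t(y)\le t(z)\le2t(y),\qquad\dist(z,E)<\delta t(y).
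\end{equation}
Consider the bounded Borel functions
\[
f_c(y):=\frac{\omega(y,ct(y))}{t(y)},\qquad f_R(y):=\frac{\omega(y,Rt(y))}{t(y)},
\]
and let $I:=\int_{\B_2}f_R$. For $y\in\B_{r_j}(x_j)$, we have $r_j/2\le t(y)\le2r_j$. As $R\ge4$, this yields $f_R(y)\ge\omega(x_j,r_j)/(2r_j)\ge\lambda/2$. Therefore,
\begin{equation}\label{eq:lower}
I\ge\frac\lambda2\sum_j|\B_{r_j}|\ge\frac\lambda2\Bigl(\frac\tau3\Bigr)^n|A|.
\end{equation}

\emph{Step 2: Comparison of $f_R$ and $f_c$.} Let $y\in\B_2$, $r:=t(y)$, and $x,x'\in E\cap\intr\B_{Rr}(y)$. Let $y_0,\dots,y_N$ divide the segment from $x$ to $x'$ into $N$ equal parts, each of length at most $cr/8$. By \eqref{eq:slow}, there are $\xi_i\in E$ with $\norm{\xi_i-y_i}<cr/8$, where $\xi_0=x$ and $\xi_N=x'$. For each $z\in\B_{cr/4}(y_i)\subset B(y)$, both $\xi_i$ and $\xi_{i+1}$ have distance less than $cr/2\le ct(z)$ from $z$. Hence, $\norm{v(\xi_{i+1})-v(\xi_i)}\le2rf_c(z)$. Averaging over $z$ and summing over $i<N$, we find
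\[
f_R(y)\le\frac{2N}{|\B_{ct(y)/4}|}\int_{B(y)}f_c.
\]
If $z\in B(y)$, then $t(y)\ge t(z)/2$ and $\norm{y-z}\le2(R+1)t(z)$. Thus, Fubini's theorem gives
\begin{equation}\label{eq:doubling}
I\le C\int_{\B_3}f_c\le C\int_{\B_2}f_c+\frac{2C}\tau|\B_3|\,\norm v_\infty.
\end{equation}

\emph{Step 3: The divergence structure.} By \eqref{eq:dense}, the open sets $\{z\mid\norm{z-x}<\delta t(z)/2\}$, $x\in E$, cover $\B_4$. Gluing the functions $\ell_x$ by a subordinate smooth partition of unity, we obtain a smooth function $\psi$ on $\intr\B_4$. Due to \eqref{eq:slow}, it satisfies \eqref{eq:admissible} for all $y\in\B_2$ and $r=t(y)$. Set
\[
V_i(y,r):=\frac1{r^2}\int_0^r\bigl(\psi(y+sa_i)-\psi(y)\bigr)\,\dd s,\qquad X(y):=\sum_{i=1}^mV_i(y,t(y))\,a_i.
\]
The field $X$ is Lipschitz continuous on $\B_2$. Direct differentiation shows
\begin{align*}
\ip{\nabla_yV_i(y,r)}{a_i}&=\frac{\psi(y+ra_i)-\psi(y)}{r^2}-\frac{\ip{\nabla\psi(y)}{a_i}}r,\\
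\partial_rV_i(y,r)&=\frac1{r^2}\Bigl(\psi(y+ra_i)+\psi(y)-\frac2r\int_0^r\psi(y+sa_i)\,\dd s\Bigr).
\end{align*}
The terms containing $\nabla\psi(y)$ cancel upon summation over $i$. Hence, almost everywhere on $\B_2$,
\[
\dive X(y)=\frac1{t(y)^2}\sum_{i=1}^m\bigl(\psi(y+t(y)a_i)-\psi(y)\bigr)+\sum_{i=1}^m\ip{\nabla t(y)}{a_i}\,\partial_rV_i(y,t(y)).
\]
The expression for $\partial_rV_i$ vanishes if $\psi$ is replaced by an affine function. Therefore, \eqref{eq:affine} yields $|\partial_rV_i(y,t(y))|\le8Lf_R(y)$. It also yields
\[
|V_i(y,t(y))|\le\tfrac12\norm v_\infty+4L\,\omega(y,Rt(y))\le9L\norm v_\infty.
\]
Dividing \eqref{eq:coercive} by $t(y)$, we arrive at
\[
f_c\le\kappa\dive X+(8\kappa mL\tau+\theta)f_R\le\kappa\dive X+\frac1{2C}f_R
\]
almost everywhere on $\B_2$. We insert this into \eqref{eq:doubling} and apply the divergence theorem. As $I$ is finite, the result is
\[
\frac I2\le C\Bigl(9\kappa mL\,\mathcal H^{n-1}(\partial\B_2)+\frac2\tau|\B_3|\Bigr)\norm v_\infty.
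\]
The right-hand side does not depend on $\lambda$, which contradicts \eqref{eq:lower} for large $\lambda$.
\end{proof}

\subsection{The main result and its consequences}\label{sec:result}

\begin{theorem}\label{thm:main}
Let $\varphi\colon\R^n\to\barR$ be arbitrary. At almost every $x$ with $|\varphi(x)|<\infty$, exactly one of the following cases occurs.
\begin{enumerate}
\item We have $\dd\varphi(x)(u)=-\infty$ for all $u\in\Sp$, so that $U_\varphi(x)$ and $\psub\varphi(x)$ are empty.
\item We have $x\in D_\varphi$, and $U_\varphi(x)$ is one-sided. Thus, $q_\varphi(x,\cdot)$ equals $-\infty$ on a closed hemisphere, and $\psub\varphi(x)$ is empty.
\item We have $x\in D_\varphi$, and $q_\varphi(x,\cdot)$ is a quadratic form. Thus,
\[
\forall u\in\Sp\colon\quad\psub\varphi(x;u)=\psub\varphi(x)=\{\nabla\varphi(x)\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The cases exclude each other. By Lemmas~\ref{lem:basic} and~\ref{lem:first}, it remains to show $\psub\varphi(x)\ne\emptyset$ for almost every $x\in D_\varphi$ such that $U_\varphi(x)$ is not one-sided.

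For such $x$, the cone $P:=\{su\mid s>0,\ u\in U_\varphi(x)\}$ is nonempty and open. Its convex hull is open and consists of the finite sums of elements of $P$. It contains the origin, since otherwise separation would show that $U_\varphi(x)$ is one-sided. Hence, $\conv P=\R^n$. Choose a basis $a_1,\dots,a_n$ in $P$, and write $-\sum_{i\le n}a_i$ as a sum of vectors $a_{n+1},\dots,a_m\in P$. After scaling and a small perturbation preserving $\sum_ia_i=0$, all $a_i$ are rational and lie in $\B_1$. Pick a rational $\sigma\in(0,1)$ with $\B_\sigma(a_i)\subset P$ for all $i$. For the associated cone $K$, the set $K\cap\Sp$ is a compact subset of $U_\varphi(x)$. Lemma~\ref{lem:basic}(b) provides $\gamma\in\N$ and a rational ball $B$ such that $x\in\intr B$, $\norm{\nabla\varphi(x)}\le\gamma$, and
\[
\forall y\in(x+K)\cap B\colon\quad\varphi(y)\ge\varphi(x)+\ip{\nabla\varphi(x)}{y-x}-\gamma\norm{y-x}^2.
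\]

Fix one of the countably many choices of $(a_1,\dots,a_m,\sigma,\gamma,B)$, and let $E$ consist of all $x\in D_\varphi$ with these three properties. Let $\tilde\varphi$ equal $\varphi+\gamma\norm\cdot^2$ on $B$ and $\infty$ elsewhere. Then \eqref{eq:standing} holds for $\tilde\varphi$ and $v(x):=\nabla\varphi(x)+2\gamma x$. Proposition~\ref{prop:core} gives $v(x)\in\psub\tilde\varphi(x)$, i.e., $\nabla\varphi(x)\in\psub\varphi(x)$, for almost every $x\in E$.
\end{proof}

We can now answer the question from the introduction. The exceptional set below depends neither on the directions nor on the perturbation $f$.

\begin{corollary}\label{cor:two}
Let $\varphi\colon\R^n\to\barR$ be arbitrary. Almost every $x$ with $|\varphi(x)|<\infty$ has the following properties.
\begin{enumerate}
\item If $U\subset\Sp$ is not one-sided, then $\psub\varphi(x)=\bigcap_{u\in U}\psub\varphi(x;u)$. In particular,
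\[
\forall u\in\Sp\colon\quad\psub\varphi(x)=\psub\varphi(x;u)\cap\psub\varphi(x;-u).
\]
\item Let $f\in C^2(\R^n)$. If $x$ is a local minimizer of $\varphi+f$ in directions $u_1,\dots,u_k\in\Sp$ with $0\in\conv\{u_1,\dots,u_k\}$, then $0\in\psub(\varphi+f)(x)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Assertion (a) holds in each case of Theorem~\ref{thm:main}. In (b), we may assume $\sum_i\lambda_iu_i=0$ with all $\lambda_i>0$. Directional minimality gives $\dd\varphi(x)(u_i)\ge-\ip{\nabla f(x)}{u_i}$, so $\dd\varphi(x)$ is linear. Summation with the weights $\lambda_i$ shows that all these inequalities are equalities. Taylor's formula for $f$ now yields $-\nabla f(x)\in\psub\varphi(x;u_i)$ for all $i$, and (a) applies.
\end{proof}

Let $\varphi\colon\R^n\to\R$ be measurable. By \cite[Corollary~9]{AFGG18}, $\varphi$ agrees with a $C^2$ function on $\{x\mid\psub\varphi(x)\ne\emptyset\}$ outside a set of arbitrarily small measure. Theorem~\ref{thm:main} extends this to the set of all $x$ for which $U_\varphi(x)$ is not one-sided.

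The null set in Theorem~\ref{thm:main} cannot be dropped.

\begin{example}
Let $n\ge2$ and $u_0\in\Sp$. Put $\varphi(x):=-\norm x^{3/2}$ on the ray generated by $u_0$, and $\varphi(x):=0$ elsewhere. This function is lsc, and $\dd\varphi(0)=0$. We have $U_\varphi(0)=\Sp\setminus\{u_0\}$, but $\psub\varphi(0)=\emptyset$.
\end{example}

For closed sets, the appropriate measure is $\mathcal H^{n-1}$. No regularity of the boundary is required.

\begin{corollary}\label{cor:sets}
Let $n\ge2$, and let $\Omega\subset\R^n$ be closed. For $\mathcal H^{n-1}$-almost every $x\in\Omega$ and every $U\subset\Sp$ which is not one-sided, we have
\[
\bigcap_{u\in U}\pnor_\Omega(x;u)\subset\pnor_\Omega(x).
\]
\end{corollary}
\begin{proof}
Let $\Delta\subset\Sp$ be countable and dense. For each $d\in\Delta$, fix orthonormal coordinates $(y,s)\in\R^{n-1}\times\R$ in which $d=(0,-1)$. If $x=(y,s)\in\Omega$ and $d\notin T_\Omega(x)$, there are $M\in\N$ and a compact box $B$ with rational vertices such that $x\in\intr B$ and
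\[
\forall(y',s')\in\Omega\cap B\colon\quad s'\ge s-M\norm{y'-y}.
\]
For fixed $(d,M,B)$, all these points $x$ lie on a Lipschitz graph. The function $\varphi(y'):=\inf\{s'\mid(y',s')\in\Omega\cap B\}$ satisfies $\varphi(y)=s$ and $\dd\varphi(y)>-\infty$ at each of them. Those $x$ for which $y$ is exceptional for $\varphi$ in Theorem~\ref{thm:main} form an $\mathcal H^{n-1}$-null set. We discard these countably many sets and fix a remaining point $x\in\Omega$.

For each $d\in\Delta\setminus T_\Omega(x)$, we obtain a function $\varphi$ with $y\in D_\varphi$. The vector $\nu_d:=(\nabla\varphi(y),-1)$ satisfies
\[
\ip{\nu_d}d>0,\qquad\{\nu_d\}^\perp\subset T_\Omega(x)\subset\{u\mid\ip{\nu_d}u\le0\}.
\]
Hence, all $\nu_d$ are parallel. As $T_\Omega(x)$ is closed and $\Delta$ is dense, $T_\Omega(x)$ is the whole space, a half-space, or a hyperplane, and each of its nonzero normals is a positive multiple of some $\nu_d$.

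Let $x^*\ne0$ belong to $\pnor_\Omega(x;u)$ for all $u\in U$. Then $\ip{x^*}{u'}\le0=\ip{x^*}u$ for $u'\in T_\Omega(x)$ near $u\in U$. Thus, $x^*$ is normal to $T_\Omega(x)$, and we may assume $x^*=\nu_d=(p,-1)$. Each $u\in U$ has the form $(w,\ip pw)$ with $w\ne0$. If $\hat w\notin U_\varphi(y)$, there are $t_k\downarrow0$ and $w_k\to w$ such that
\[
\varphi(y+t_kw_k)<s+t_k\ip p{w_k}-kt_k^2.
\]
The points $x_k:=(y+t_kw_k,\varphi(y+t_kw_k))\in\Omega$ satisfy $\ip{x^*}{x_k-x}>kt_k^2$. Moreover, $\dd\varphi(y)(w)=\ip pw$ gives $(x_k-x)/t_k\to u$. This contradicts $x^*\in\pnor_\Omega(x;u)$, so $\hat w\in U_\varphi(y)$.

If $U_\varphi(y)$ were one-sided with respect to a vector $e$, then $U$ would be one-sided with respect to $(e,0)$. Theorem~\ref{thm:main} therefore gives $p\in\psub\varphi(y)$, and $x^*\in\pnor_\Omega(x)$ follows.
\end{proof}

\section{Functions with prescribed second subderivatives}\label{sec:converse}

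One might expect additional structure in case (b) of Theorem~\ref{thm:main}, such as convexity of the cone generated by $U_\varphi(x)$. This section shows that there is none. We construct periodic building blocks in Section~\ref{sec:blocks} and superpose them in Section~\ref{sec:super}.

\subsection{Periodic building blocks}\label{sec:blocks}

For $g\in C^1(\R^n)$, $w\ne0$, and $N\in\N$, let
\[
Q_g(x,w):=\frac{g(x+w)-g(x)-\ip{\nabla g(x)}w}{\frac12\norm w^2},\qquad g^{[N]}(x):=N^{-2}g(Nx).
\]
Then $q_g(x,u)$ is the lower limit of $Q_g(x,w)$ as $w\to0$ and $\hat w\to u$, and
\begin{equation}\label{eq:Q}
|Q_g(x,w)|\le4\norm{\nabla g}_\infty/\norm w,\qquad Q_{g^{[N]}}(x,w)=Q_g(Nx,Nw).
\end{equation}
Periodicity refers to the lattice $\Z^n$. The density of a measurable periodic set $G$ is $\dens G:=|G\cap[0,1]^n|$.

The first lemma adds a fine sawtooth to a given function, a device familiar from Lusin-type theorems for gradients, see \cite{Alb91}. This is where one-sidedness is used.

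\begin{lemma}\label{lem:saw}
Let $W\subset\Sp$ be compact and one-sided, let $b$ be smooth and periodic, and let $C,V\subset\R^n$ be disjoint, closed, and periodic. Assume that, for some $\sigma>0$, we have $Q_b(x,w)\ge0$ whenever $x\in C$ and $\norm w\le\sigma$. Then, for each $\eta\in(0,1)$, there are a smooth periodic function $g$ and a closed periodic set $G\subset C$ with $\dens G\ge\dens C-\eta$ such that
\begin{enumerate}
\item $g-b$ is affine near each point of $G\cup V$,
\item $Q_g(x,w)\ge0$ whenever $x\in G$ and $\hat w\in W$,
\item $|Q_g(x,w)-Q_b(x,w)|\le\eta$ whenever $x\in V$ and $w\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By compactness, there is $e\in\Z^n\setminus\{0\}$ with $\ip e\cdot\ge1$ on $W$. After decreasing $\sigma$, we find a smooth periodic $\chi\colon\R^n\to[0,1]$ which equals $1$ on $C+\B_\sigma$ and $0$ on $V+\B_\sigma$. Let $h\colon\R\to\R$ be smooth and $1$-periodic, with $h'\ge-1$ everywhere and $h'=-1$ near $J:=[\eta/2,1-\eta/2]$. For $\Lambda:=2\norm{\nabla b}_\infty+1$ and large $N\in\N$, put
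\[
g(x):=b(x)+\frac\Lambda N\chi(x)\,h(N\ip ex),\qquad G:=\{x\in C\mid N\ip ex\in J+\Z\}.
\]
The density estimate holds because $N\ip ex$ is uniformly distributed modulo $1$ for $x\in[0,1]^n$. Property (a) is clear.

For $x\in V$, the difference in (c) vanishes if $\norm w\le\sigma$ and is at most $2\Lambda\norm h_\infty/(N\sigma^2)$ otherwise. Now let $x\in G$ and $\hat w\in W$. If $\norm w\le\sigma$, then $Q_g(x,w)\ge Q_b(x,w)\ge0$, since $h'$ is minimal at $N\ip ex$ and $\ip ew>0$. If $\norm w>\sigma$, then
\[
\tfrac12\norm w^2Q_g(x,w)\ge-2\norm{\nabla b}_\infty\norm w+\Lambda\ip ew-\frac{2\Lambda\norm h_\infty}N\ge\sigma-\frac{2\Lambda\norm h_\infty}N.
\]
Hence, (b) and (c) hold for large $N$.
\end{proof}

The next function pushes $Q$ down to a prescribed level within a prescribed set of directions. It does almost no harm in the other directions from $W$ and leaves a prescribed Hessian behind.

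\begin{lemma}\label{lem:block}
Let $W\subset\Sp$ be compact and one-sided, let $O\subset\Sp$ be nonempty and open, and let $\mu,M\ge0$ and $\varepsilon\in(0,1)$. Then there are a smooth periodic function $g$, a closed periodic set $G$ with $\dens G\ge1-\varepsilon$, and $s\in(0,1)$ such that each $x\in G$ has the following properties.
\begin{enumerate}
\item The Hessian $\nabla^2g(x)$ is $M$ times the identity.
\item We have $Q_g(x,w)\ge-\varepsilon$ if $\hat w\in W\setminus O$, and $Q_g(x,w)\ge-\mu-\varepsilon$ if $\hat w\in W\cap O$.
\item There is $w$ with $\hat w\in O$, $s\le\norm w\le1$, and $Q_g(x,w)\le-\mu+\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Pick $u\in O$ and $\rho\in(0,1/8)$ with $4\mu\rho^2\le\varepsilon/3$. Choose $\zeta\in(0,\rho/4)$ such that
\begin{equation}\label{eq:window}
\forall w\in\B_{2\zeta}(\rho u)\colon\quad\hat w\in O,\qquad\bigl|\mu\rho^2/\norm w^2-\mu\bigr|\le\varepsilon/3.
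\end{equation}
Put $V:=\B_\zeta(-\rho u)+\Z^n$. Fix $m\in\N$ with $(1-|\B_\zeta|/2)^m\le\varepsilon/2$, and let $\eta:=\varepsilon/(4m+4)$.

\emph{Step 1: A narrow well.} Take $\xi\in(0,\zeta]$ with $|\B_\xi|<\eta$. Let $b$ be smooth, periodic, and supported in $\B_\xi+\Z^n$, with $-\mu\rho^2/2=b(0)\le b\le0$. For $x\in\B_\zeta(-\rho u)$, we have $Q_b(x,w)=2b(x+w)/\norm w^2$. If $x+w\in\B_\xi$, then \eqref{eq:window} gives $\hat w\in O$ and $Q_b(x,w)\ge-\mu-\varepsilon/3$. Otherwise, $b(x+w)=0$ or $\norm w\ge1/2$, so $Q_b(x,w)\ge-\varepsilon/3$. Furthermore, $Q_b(x,-x)\le-\mu+\varepsilon/3$.

Choose a closed periodic set $C$, disjoint from $V$ and $\B_\xi+\Z^n$, with $\dens(C\cup V)\ge1-\eta$. Lemma~\ref{lem:saw} provides a function $g_0$ and a subset of $C$, whose union with $V$ we call $G_0$. Then $\dens G_0\ge1-2\eta$, and $g_0$ satisfies (b) on $G_0$ with $2\varepsilon/3$ in place of $\varepsilon$. Each $x\in V$ admits $w_0\in\B_\zeta(\rho u)$ with $Q_{g_0}(x,w_0)\le-\mu+2\varepsilon/3$. By compactness and periodicity, there is $\sigma\in(0,\rho/2)$ such that $g_0$ is affine on $\B_\sigma(x)$ for all $x\in G_0$.

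\emph{Step 2: The Hessian.} Take a compact cube in $(0,1)^n$ of measure at least $1-\eta$ and a smooth periodic function which equals $M\norm\cdot^2/2$ near this cube. Apply Lemma~\ref{lem:saw} to this function, the periodized cube, and the empty set. We obtain $g_m$ and $G_m$ with $\dens G_m\ge1-2\eta$ such that, for $x\in G_m$, property (a) holds for $g_m$ and $Q_{g_m}(x,w)\ge0$ whenever $\hat w\in W$.

\emph{Step 3: Repetition.} Put $g_l:=g_0$ and $G_l:=G_0$ for $0<l<m$. For a large integer $N\ge1/\sigma$, let
\[
g:=\sum_{l=0}^mg_l^{[N^l]}.
\]
Let $G$ consist of all $x$ such that $N^lx\in G_l$ for all $l\le m$ and $N^lx\in V$ for at least one $l<m$. For large $N$, the set $V$ contains a periodic union $V'$ of cubes of the grid $N^{-1}\Z^n$ with $\dens V'\ge|\B_\zeta|/2$. The events $N^lx\in V'$ are independent on $[0,1]^n$, because they concern different digits of the coordinates of $x$ in base $N$. Therefore, $\dens G\ge1-2\eta(m+1)-\varepsilon/2=1-\varepsilon$.

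Fix $x\in G$. Property (a) is immediate. Given $w\ne0$, let $l$ be the first index below $m$ with $N^l\norm w>\sigma$, and let $l:=m$ if there is none. The summands of $g$ with smaller index contribute nothing to $Q_g(x,w)$. By \eqref{eq:Q},
\[
|Q_g(x,w)-Q_{g_l}(N^lx,N^lw)|\le\sum_{i>l}\frac{4\norm{\nabla g_i}_\infty}{N\sigma}\le\frac\varepsilon3
\]
if $N$ is large. This proves (b). For (c), take $l<m$ with $N^lx\in V$, let $w_0$ be the associated vector from Step~1, and put $w:=N^{-l}w_0$. Since $\sigma<\norm{w_0}\le1\le N\sigma$, the index assigned to $w$ is $l$. Thus, (c) holds with $s:=\sigma N^{-m}$.
\end{proof}

\subsection{The converse of the hemisphere theorem}\label{sec:super}

We call $q\colon\R^n\times\Sp\to\barR$ a normal integrand if $q(x,\cdot)$ is lsc for each $x$ and $x\mapsto\min_{u\in W}q(x,u)$ is Lebesgue measurable for each nonempty compact $W\subset\Sp$. For $\varphi\in C^1(\R^n)$, the function $q_\varphi$ is of this type, because
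\[
\min_{u\in W}q_\varphi(x,u)=\sup_{k\in\N}\,\inf\{Q_\varphi(x,w)\mid0<\norm w<1/k,\ \dist(\hat w,W)<1/k\}.
\]

\begin{theorem}\label{thm:converse}
For a normal integrand $q\colon\R^n\times\Sp\to\barR$, the following statements are equivalent.
\begin{enumerate}
\item There is $\varphi\colon\R^n\to\barR$ such that $x\in D_\varphi$ and $q_\varphi(x,\cdot)=q(x,\cdot)$ for almost every $x$.
\item There is such a function $\varphi$ of class $C^1$ whose gradient is locally H\"older continuous with every exponent in $(0,1)$.
\item For almost every $x$, either $q(x,\cdot)$ is a quadratic form or $\{u\in\Sp\mid q(x,u)>-\infty\}$ is one-sided.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, (b) implies (a), and (a) implies (c) by Theorem~\ref{thm:main}. Assume (c), without loss of generality for all $x$. The set $Z:=\{x\mid\min_\Sp q(x,\cdot)>-\infty\}$ is measurable. On $Z$, we have $q(x,u)=\ip{A(x)u}u$ for a measurable field $A$ of symmetric matrices.

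Let $O_1,O_2,\dots$ be nonempty open sets forming a base of the topology of $\Sp$, and put $\mu_j(x):=\min_{\overline O_j}q(x,\cdot)$. With $\varepsilon_k:=2^{-k}$, let $\mu_j^k(x)$ be the largest element of $\{-\infty\}\cup(\varepsilon_k\Z\cap[-k,k])$ not exceeding $\mu_j(x)$. Then $\mu_j^k(x)\to\mu_j(x)$ as $k\to\infty$. Fix a sequence $j(k)$ in $\N$ which attains each value infinitely often.

\emph{Step 1: The requirements.} Starting from $\varphi_0:=0$, $G_0:=\emptyset$, and $s_0:=1$, we will construct smooth compactly supported functions $\psi_k$, compact sets $G_k\subset\B_k$ with $|\B_k\setminus G_k|\le\varepsilon_k$, and radii $0<s_k\le r_k\le\min\{s_{k-1},\varepsilon_k\}$. We write
\[
\varphi_k:=\varphi_{k-1}+\psi_k,\quad H_k(x,u):=\ip{\nabla^2\varphi_k(x)u}u,\quad T_k(x,w):=H_{k-1}(x,\hat w)+Q_{\psi_k}(x,w),
\]
where $u\in\Sp$, and require the following.
\begin{enumerate}[label=(P\arabic*)]
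\item $|Q_{\varphi_{k-1}}(x,w)-H_{k-1}(x,\hat w)|\le\varepsilon_k$ for all $x$ and $\norm w\le r_k$.
\item $\norm{\psi_k}_\infty+\norm{\nabla\psi_k}_\infty\le\varepsilon_kr_k$, and the H\"older constant of $\nabla\psi_k$ for the exponent $k/(k+1)$ is at most $\varepsilon_k$.
\item If $x\in G_k\cap Z$, then $\psi_k=0$ on $\B_{r_k}(x)$. If $x\in G_k\setminus Z$, then $H_k(x,\cdot)\ge k+1$.
\item If $x\in(G_{k-1}\cap G_k)\setminus Z$, then $T_k(x,w)\ge\mu_j^k(x)-2\varepsilon_k$ whenever $j\le k$, $\hat w\in O_j$, and $\norm w\le r_k$.
\item If $x\in G_k\setminus Z$, then $T_k(x,w)\le\max\{\mu_{j(k)}(x),-k\}+2\varepsilon_k$ for some $w$ with $\hat w\in O_{j(k)}$ and $s_k\le\norm w\le r_k$.
\end{enumerate}

\emph{Step 2: The construction at stage $k$.} By inner regularity, there are pairwise disjoint compact sets $C_0\subset\B_k\cap Z$ and $C_1,\dots,C_I\subset\B_k\setminus Z$ which cover $\B_k$ up to measure $\varepsilon_k/2$ and have the following property. For $i\ge1$, the set $C_i$ is nonempty, the functions $\mu_1^k,\dots,\mu_k^k$ are constant on it, and $H_{k-1}(\cdot,u)$ oscillates on it by at most $\varepsilon_k/2$ for each $u\in\Sp$. Choose $r_k\le\min\{s_{k-1},\varepsilon_k\}$ so small that (P1) holds and the sets $C_i+\B_{r_k}$ are pairwise disjoint. If $I=0$, take $\psi_k:=0$, $G_k:=C_0$, and $s_k:=r_k$.

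Otherwise, fix $i\ge1$. Using the constant values of the $\mu_j^k$ on $C_i$, define
\[
\tilde q(u):=\max\bigl(\{-\infty\}\cup\{\mu_j^k\mid j\le k,\ u\in\overline O_j\}\bigr).
\]
Then $\tilde q\le q(x,\cdot)$ for $x\in C_i$. Hence, the compact set $W:=\{u\mid\tilde q(u)>-\infty\}$ is one-sided, and
\[
\alpha:=\max\Bigl\{\min_{\overline O_{j(k)}}\tilde q,\,-k\Bigr\}\le\max\{\mu_{j(k)}(x),-k\}\qquad\text{for }x\in C_i.
\]
The set $\{u\mid\tilde q(u)\le\alpha\}$ is open, as its complement is a finite union of sets $\overline O_j$. It meets $\overline O_{j(k)}$ and, thus, $O_{j(k)}$. Choose a nonempty open $O\subset O_{j(k)}$ such that $\tilde q\le\alpha$ on $O$ and $H_{k-1}$ oscillates by at most $\varepsilon_k$ on $C_i\times O$. Let $\bar H$ be one of the values of $H_{k-1}$ on $C_i\times O$. We apply Lemma~\ref{lem:block} to $W$, $O$, and
\[
\mu:=\max\{\bar H-\alpha,0\},\qquad M:=k+1+\sup|H_{k-1}|,\qquad\varepsilon:=\frac{\varepsilon_k}{2I(2k)^n},
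\]
and denote the outcome by $(g_i,G^i,s^i)$. Let $\chi_i$ be a smooth compactly supported function which equals $1$ on $C_i+\B_{r_k}$ and $0$ on $C_l+\B_{r_k}$ for all $l\in\{0,\dots,I\}\setminus\{i\}$. For a large integer $N\ge1/r_k$, set
\[
\psi_k:=\sum_{i=1}^I\chi_i\,g_i^{[N]},\qquad G_k:=C_0\cup\bigcup_{i=1}^I\{x\in C_i\mid Nx\in G^i\},\qquad s_k:=\frac1N\min_is^i.
\]

The choice of $\varepsilon$ ensures $|\B_k\setminus G_k|\le\varepsilon_k$. As $N\to\infty$, the functions $\psi_k$ and $\nabla\psi_k$ tend to zero uniformly while $\nabla^2\psi_k$ stays bounded. This gives (P2) for large $N$. Property (P3) follows from the choice of $\chi_i$ and $M$.

Let $x\in G_k\cap C_i$ with $i\ge1$. For $\norm w\le r_k$, we have $Q_{\psi_k}(x,w)=Q_{g_i}(Nx,Nw)$. Lemma~\ref{lem:block}(c) provides an admissible $w$ with $T_k(x,w)\le\bar H-\mu+2\varepsilon_k\le\alpha+2\varepsilon_k$, which proves (P5). In (P4), we may assume $\mu_j^k(x)>-\infty$, so that $\hat w\in W$. If $\hat w\notin O$ or $\mu=0$, then Lemma~\ref{lem:block}(b) and (P3) at stage $k-1$ give $T_k(x,w)\ge k-\varepsilon_k\ge\mu_j^k(x)-\varepsilon_k$. If $\hat w\in O$ and $\mu>0$, then
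\[
T_k(x,w)\ge\bar H-\mu-2\varepsilon_k=\alpha-2\varepsilon_k\ge\tilde q(\hat w)-2\varepsilon_k\ge\mu_j^k(x)-2\varepsilon_k.
\]

\emph{Step 3: The limit.} By (P2), $\varphi:=\sum_k\psi_k$ has the regularity stated in (b). Combining (P1), (P2), and \eqref{eq:Q}, we find
\begin{equation}\label{eq:final}
|Q_\varphi(x,w)-T_k(x,w)|\le5\varepsilon_k\qquad\text{whenever }r_{k+1}\le\norm w\le r_k.
\end{equation}
By the Borel--Cantelli lemma, almost every $x$ lies in $G_k$ for all large $k$. Fix such a point.

Let $x\notin Z$ and $u\in\Sp$. From (P4) and \eqref{eq:final}, we get $q_\varphi(x,u)\ge\mu_j(x)$ whenever $u\in O_j$. Since $q(x,\cdot)$ is lsc, $q_\varphi(x,u)\ge q(x,u)$ follows. Conversely, (P5), \eqref{eq:final}, and compactness provide, for each $j$, some $u_j\in\overline O_j$ with $q_\varphi(x,u_j)\le\mu_j(x)$. If $u\in O_j$, then $\mu_j(x)\le q(x,u)$. Letting $O_j$ shrink to $u$ and using that $q_\varphi(x,\cdot)$ is lsc, we obtain $q_\varphi(x,u)\le q(x,u)$.

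Let $x\in Z$. By (P3), the sequence $\nabla^2\varphi_k(x)$ is eventually equal to a matrix $A_0(x)$, which depends measurably on $x$, and \eqref{eq:final} yields $q_\varphi(x,u)=\ip{A_0(x)u}u$.

It remains to add to $\varphi$ a function from (R3) whose Hessian equals $A-A_0$ almost everywhere on $Z$ and vanishes almost everywhere outside $Z$. The sum satisfies (b).
\end{proof}

The H\"older exponent $1$ is not admissible in (b), because a locally Lipschitz gradient makes $q_\varphi$ finite. Choosing $q$ independent of $x$, we can tell exactly which sets of directions occur.

\begin{corollary}
Let $U\subset\Sp$. There is a function $\varphi$ with $U_\varphi(x)=U$ on a set of positive outer measure if and only if $U=\Sp$, or $U$ is open and one-sided. In this case, some $\varphi\in C^1(\R^n)$ satisfies $U_\varphi(x)=U$ almost everywhere.
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(a). For sufficiency, apply Theorem~\ref{thm:converse} with $q(x,\cdot):=0$ on $U$ and $q(x,\cdot):=-\infty$ on $\Sp\setminus U$.
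\end{proof}

The last example shows that an entire open hemisphere of directions does not imply any $C^2$ regularity.

\begin{example}\label{ex:hemi}
Fix $e\ne0$. Put $q(x,u):=\infty$ if $\ip eu>0$, and $q(x,u):=-\infty$ otherwise. Let $\varphi\in C^1(\R^n)$ be given by Theorem~\ref{thm:converse}. Almost every $x$ is a local minimizer of $\varphi-\ip{\nabla\varphi(x)}\cdot$ in each direction $u$ with $\ip eu>0$, even with superquadratic growth. Nevertheless, $\psub\varphi(x)=\emptyset$ almost everywhere. Moreover, $\varphi$ agrees with any given $g\in C^2(\R^n)$ only on a null set, since $q_\varphi(x,u)\le\ip{\nabla^2g(x)u}u<\infty$ at each nonporosity point $x$ of $\{\varphi=g\}$.
\end{example}

For $n=1$, Example~\ref{ex:hemi} belongs to the classical study of infinite Peano derivatives, see \cite{Lac01}, and we claim no novelty for this special case.

\section{Conclusions}\label{sec:concl}

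Outside a null set, a set of directions suffices to detect the proximal subgradients of every function precisely if it is not contained in an open hemisphere. At almost every point where the first subderivative is linear, the second subderivative is a quadratic form or equals $-\infty$ on a closed hemisphere, and Theorem~\ref{thm:converse} shows that nothing more can be said, even for functions with H\"older continuous gradient.

Corollary~\ref{cor:sets} treats closed sets only up to $\mathcal H^{n-1}$-null sets. We do not know whether the lower-dimensional strata of \cite{MS19} admit a similar description in terms of directional proximal normals.

\end{document}
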